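# Exact Missing Data Recovery from Sums of Many Subspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the "union and sums of subspaces" model of Gao, Wang, Chow, Berger, and Seversky, each column of a partially observed matrix lies in one of several unknown $r$-dimensional subspaces or in a sum of them. Their recovery theorem needs sums of bounded order, a vanishing proportion of columns in the sums, and super-polynomially many columns. We remove these three restrictions together. Every column may lie in its own sum of up to $s$ subspaces, and no column needs to lie in a single subspace. For well-separated subspaces and spherically symmetric coefficients, we recover the subspaces and the missing entries exactly, provided that no subspace is almost always accompanied by a fixed second one. The number of entries per column is polynomial in $r$, $s$, and the logarithm of the problem size. The number of columns and the running time are polynomial, with exponents independent of $r$ and $s$. A second theorem retains the original separation condition and allows arbitrary coefficient densities when a small fraction of the columns lie in each single subspace.**

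***Index Terms*—High-rank matrix completion, sum of subspaces, exact recovery, moment tensors**

## I. Introduction

Matrices with missing entries arise in power system monitoring, sensor networks, and computer vision. If the columns of an $n\times N$ matrix lie in a union of $k$ subspaces of dimension $r$, the matrix may have full rank. Eriksson, Balzano, and Nowak [2] showed that $O(r\log^2 n)$ entries per column still suffice when $N$ is very large.

Gao *et al.* [1] added columns that lie in sums of the subspaces. Call a column *pure* if it involves one subspace and *mixed* otherwise. Their Theorem 1 gives exact recovery from $O(r^2\log^3 n)$ entries per column. At this rate, their condition (21) requires $N=n^{\Omega(r^2\log n)}$. Their condition (22) limits the ratio of mixed to pure columns to $O(n^{-3}\log^6 n)$ for fixed $r$. Mixed columns are therefore tolerated only as very rare outliers.

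Our main result, Theorem 1, recovers the subspaces from the mixed columns themselves. The order $s$ of the sums may grow as a power of $n$, and the sums need not be chosen at random. The price is a stronger separation condition and a larger polynomial in the sampling rate. Theorem 2 avoids this price when some pure columns exist. The table treats the coherence and the constants of A3 and A4 below as fixed or polynomial in $rs$, and assumes that each subspace has an inverse-polynomial share of the columns.

| | [1, Theorem 1] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Order of sums | 2 (or constant) | $s$ | $s$ |
| Pure columns | almost all | none needed | $1/\mathrm{poly}(n)$ per subspace |
| Separation $\theta$ | $<1/3$ | $1/\mathrm{poly}(rs\log n)$ | $<1/(2s-1)$ |
| Entries per column | $O(r^2\log^3n)$ | $\mathrm{poly}(rs\log n)$ | $O(rs^2\log n)$ |
| Columns | $n^{\Omega(r^2\log n)}$ | $n^{O(1)}$ | $n^{O(r)}$ |

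Section II gives the model and discusses earlier work. Section III presents the method and the guarantees, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Problem formulation and assumptions

Let $S^1,\dots,S^k$ be $r$-dimensional subspaces of $\mathbb R^n$, with orthonormal bases $U^i$ and projectors $P_i$. For $I\subseteq[k]$, let $U_I$ be the concatenation of the $U^i$, $i\in I$. Let $S^I$ be its span and $P_I$ the projector onto $S^I$, and put $\Sigma_I=\sum_{i\in I}P_i$.

Fix $s\ge2$. The columns of $X\in\mathbb R^{n\times N}$ are
$$x_j=U_{I_j}\beta^{(j)},\qquad 1\le |I_j|\le s.$$
The supports $I_j$ are deterministic and unknown, and the coefficient vectors $\beta^{(j)}$ are independent. Each entry of $X$ is observed independently with probability $p_0$. For a column $x=U_I\beta$, we write $\beta_i\in\mathbb R^r$ for its $i$th coefficient block, with $\beta_i=0$ if $i\notin I$.

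The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix. A subscript $\omega$ selects rows. For a matrix with $n$ rows, define
$$\|E\|_{\rm row}=\sqrt n\max_a\|\mathbf e_a^TE\|,\qquad d(V,S^i)=\min_{O\text{ orthogonal}}\|VO-U^i\|_{\rm row}.$$
The row norm dominates the Frobenius norm. We use four assumptions.

**A1** (Subspace coherence). $\|U^i\|_{\rm row}^2\le\mu r$ for all $i$.

**A2** (Subspace separation). $\|(U^i)^TU^{i'}\|\le\theta$ for all $i\ne i'$.

**A3** (Distribution of the points). Each $\beta^{(j)}$ has a rotation-invariant law on the unit ball of $\mathbb R^{r|I_j|}$. Its first coordinate $b$ satisfies $\Pr(|b|\le t)\le Kt$ for all $t>0$, where $K\ge1$.

**A4** (No constant companion). Let $\pi_i$ be the fraction of supports containing $i$, and $\pi_{ii'}$ the fraction containing both $i$ and $i'$. For some $\alpha,\gamma\in(0,1]$ and all $i\ne i'$,
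$$\pi_i\ge\alpha,\qquad \pi_{ii'}\le(1-\gamma)\pi_i .$$

A1 and A2 have the same form as in [1]. The laws in A3 are unknown and may differ between columns. A3 differs from the distributional assumption of [1], but it contains the example treated there, the uniform law on the ball, with $K=2\sqrt{rs}$.

A4 replaces condition (22) of [1]. It holds with $\gamma=1/2$ as soon as each subspace has at least as many pure columns as mixed ones. It also holds for many families with no pure column.

Some condition of this kind is necessary. Suppose that every support containing $i$ also contains $i'$. Replacing $S^i$ by a nearby complement of $S^{i'}$ in $S^i+S^{i'}$ then changes none of the sums in use, so even the full matrix does not determine $S^i$.

The parameters $k,r,s,\mu,K,\alpha,\gamma,p_0$ are known to the method. We count real arithmetic operations, allowing elementary functions, random numbers, and eigendecompositions at polynomial cost.

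### B. Motivation and connections to existing works

In the application of [1], a subspace describes one disturbance in a power system and a column describes one measurement channel. When disturbances overlap, most channels respond to several of them. This is the regime that condition (22) excludes.

One could regard each sum as a separate subspace and apply results on unions of subspaces [2]–[4]. Those results need many columns in each subspace. There are $\binom ks$ sums of order $s$, and in our setting no two columns need share one.

For $r=1$ the problem is dictionary learning. Nguyen, Soni, and Hegde [5] treat incomplete samples with random supports and initialize from fully observed samples. Awasthi and Vijayaraghavan [6] allow adversarial supports mixed with a random portion, for complete data. Two works allow arbitrary supports and coefficients but give only approximations. Hazan and Ma [7] decode from sampled entries whose number carries a factor $(kr)^{1/t}/\varepsilon^2$ at accuracy $\varepsilon$, using $n^{O(t)}$ columns. Bhaskara and Tai [8] need complete data. We know of no published polynomial-time guarantee of exact recovery from incomplete columns when $s$ is unbounded and the supports are not random.

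Several ingredients are borrowed.

- Compressing a tensor one mode at a time comes from matrix product state tomography [9], [10] and implicit moment estimation [11], [12]. Lemma 1 adapts it to sampled entries.
- Using a data vector as a first approximation of a frequent direction appears in [8].
- Finding components as local maxima of a contrast comes from independent component analysis [13]. The underlying convexity in the squared coordinates is emphasized in [14].
- Block matching pursuit and the block coherence condition are from [15]. Subroutine 4 is related to alternating minimization [16].

The main new step is Lemma 3. It gives a contrast whose approximate local maxima lie near single subspaces, even though the supports are dependent, the frequencies $\pi_i$ are unequal, and $kr$ may far exceed $n$.

## III. Missing Data Recovery Method and the Performance Guarantee

### A. Missing data recovery method

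The method finds the subspaces one at a time at low accuracy (Subroutines 1–3) and then refines them together (Subroutine 4). For a failure probability $\eta\in(0,1/2)$ and a large absolute constant $C_0$, define
$$B=\frac n{\alpha\eta},\quad A=\frac{2\mu rsK\log B}{\gamma},\quad \delta=A^{-C_0},\quad \rho=\frac1{\delta^3n},\quad \tau=\frac1{20A^3}.\tag{1}$$
Let $q$ be the least positive even integer with $A^q\ge1/\alpha$.

A *draw* is a uniformly random column $x$. From its observed rows we form $O(\log B)$ independent sets $\omega$, each containing every row with probability $\rho$. A *probe* is the vector $R_\omega x$, equal to $x/\rho$ on $\omega$ and to zero elsewhere. A *query* of $\langle y,x\rangle$ returns the median of $\langle y,R_\omega x\rangle$ over $O(\log B)$ probes. Expectations are estimated from fresh draws.

Let $\mathcal F$ index the subspaces found so far, with estimated orthonormal bases $V^i$. Write $x^\circ=\sum_{i\notin\mathcal F}U^i\beta_i$ for the unexplained part of a draw. The contrast is
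$$F(y)=\mathbb E\,\phi(\langle y,x^\circ\rangle^2),\qquad \phi(t)=\log^2\!\big(1+B^{20(t/\tau^2-1)}\big).\tag{2}$$
It nearly ignores the many columns that are weakly correlated with $y$, and it grows only polynomially on the others.

**Subroutine 1** (Seed Selection)

1. For each draw, query the coordinates of $(V^i)^Tx$ for $i\in\mathcal F$, with answers $c_i$. Let $\bar x$ be the sum of the $V^ic_i$ with $\|c_i\|>3\sqrt\delta$, and put $z=x-\bar x$. Subtracting $\bar x$ turns unused probes of $x$ into probes of $z$.
2. Compute the estimate $\hat H$ of $H=\mathbb Ez^{\otimes q}$ given by Lemma 1.
3. For each of $B^3$ draws, contract $\hat H$ with $q-1$ probes of its residual $z$ and normalize the resulting vector. Return the vector $y$ with the largest estimated $F(y)$.

To estimate $F$, $\nabla F$, and $\nabla^2F$, we differentiate under the expectation in (2). We then replace $\langle y,x^\circ\rangle$ by a query of $\langle y,z\rangle$, and each remaining factor $x^\circ$ by a separate probe of $z$.

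**Subroutine 2** (Ascent to a Single Subspace)

1. For unit $v\perp y$, let $\hat F$, $D_1(v)$, and $D_2(v)$ be the estimated value and first two derivatives of $F(y\cos t+v\sin t)$ at $t=0$.
2. Look for a $v$ with $D_1(v)>\delta^{1/5}\hat F$, or with $D_1(v)\ge0$ and $D_2(v)>\delta^{1/5}\hat F$. This takes a norm and an eigenvalue computation.
3. If there is one, move to $t=\delta^{1/4}$ and repeat. Otherwise return $y$.

**Subroutine 3** (Subspace Estimation)

Start with $V=y$. Make one pass with $\epsilon=\delta^{1/21}$, and then passes with $\epsilon=\delta^{(3/2)^l/22}$ for $l=0,\dots,5$. Each pass has two steps.

1. Keep a draw if the queried value of $V^Tx$ has norm above $3\epsilon$.
2. Estimate $\mathbb E[xx^T1_{\rm kept}]$ by the symmetrized product of two further probes. Replace $V$ by the top $r$ eigenvectors of the estimate.

**Subroutine 4** (Subspace Refinement and Missing Data Recovery)

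Draw one batch of polynomially many columns, each with two sets $\omega,\omega'$. For $t=0,1,\dots$, put $\epsilon=2^{-t}\sqrt\delta$ and perform the following steps on this same batch.

1. For each column, fit $\rho^{-1/2}x_\omega$ by the blocks $\Phi^i=\rho^{-1/2}V^i_\omega$. Start with $\hat I=\emptyset$. While the least-squares residual $h$ has $\max_i\|(\Phi^i)^Th\|>10s\epsilon$, add a maximizing $i$ to $\hat I$ and refit. Let $\hat\beta$ be the final coefficients and $\hat x=V_{\hat I}\hat\beta$.
2. Let $Q$ project onto the orthogonal complement of the span of $V_{\hat I}$. Averaging over the batch, form
$$G^i=\operatorname{avg}\big[QR_{\omega'}(x-\hat x)\hat\beta_i^T\big],\qquad L^i=\operatorname{avg}\big[r^{-1}\|\hat\beta_i\|^2Q\big].$$
3. Replace each $V^i$ by an orthonormal basis for the span of $V^i+(L^i)^\dagger G^i$.

Any column of $X$ is completed by applying Step 1 to it.

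### B. Performance analysis without pure columns

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume A1–A4, and let $A,B$ be as in (1). Suppose that*
$$\theta\le A^{-C},\qquad p_0\ge A^C/n,\qquad N\ge B^C.\tag{3}$$
*Then, with probability at least $1-\eta$ and up to relabeling, the bases at round $t$ of Subroutine 4 satisfy*
$$d(V^i,S^i)\le2^{-t}\quad\text{for all } i \text{ and all } t\ge0.$$
*Round $t$ is reached in $(t+1)B^{O(1)}$ operations. For every fixed column $x$, with probability at least $1-2\eta$, its estimate at round $t$ satisfies $\|\hat x-x\|\le2^{-t}$ for all $t$.*

Neither $p_0$ nor $N$ depends on the accuracy. Recovery is thus exact in the same sense as for a convex program: fixed observations determine the answer, and each further digit costs polynomial time.

For example, $k=\mathrm{poly}(n)$ independent uniformly random subspaces have $\mu=O(\log n)$ and $\theta=O(\sqrt{(r+\log n)/n})$ with high probability. Take coefficients uniform on the balls, constant $\gamma$, and $\alpha,\eta\ge1/\mathrm{poly}(n)$. For large $n$, Theorem 1 then applies to all $r,s\le n^c$, where $c>0$ is absolute. The number of possible sums can be exponential in $n^c$, while $N$ stays polynomial.

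### C. Performance analysis with pure columns

When pure columns exist, an algebraic method based on Lemma 1 works under weaker geometric assumptions. It is given in Appendix H.

**Theorem 2.** *Assume A1, and A2 with $g:=1-(2s-1)\theta>0$. Let the $\beta^{(j)}$ have arbitrary densities. Suppose that, for each $i$, at least $p_*N$ columns have support $\{i\}$, and put $B=n/(p_*\eta)$. There is an absolute constant $C$ such that, if*
$$p_0\ge \frac{C\mu rs^2\log B}{g^2n},\qquad N\ge B^{Cr},\tag{4}$$
*then all the subspaces are found exactly in $B^{O(r)}$ operations with probability at least $1-\eta$. Every fixed column $x$, observed on $\omega$, is recovered with probability at least $1-2\eta$ by*
$$\min_c\sum_i\|c_i\|\quad\text{s.t.}\quad \sum_iU^i_\omega c_i=x_\omega.\tag{5}$$

For $s=2$, the separation condition is exactly the condition $\theta<1/3$ of [1]. When $p_*\eta\ge1/\mathrm{poly}(n)$ and $\theta$ is fixed, the number of entries falls from order $\mu^2r^2\log^3n$ to order $\mu r\log n$. The number of columns falls to $n^{O(r)}$, and condition (22) disappears.

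## IV. Conclusion

Exact recovery in the union and sums of subspaces model requires neither pure columns nor sums of bounded order, and it is possible with polynomially many columns in polynomial time. We have not optimized the exponent in Theorem 1, and neither theorem treats noise. It remains open whether the separation and sampling rate of Theorem 2 can be reached without pure columns.

## Appendix

### A. Conventions and consequences of A1–A4

We write $f\lesssim g$ if $f\le A^cg$ for an absolute constant $c$ that does not depend on $C_0$. For fixed $a>a'$, a bound $f\lesssim\delta^a$ gives $f\le\delta^{a'}$ once $C_0$ is large. We choose $C$ after $C_0$, with $C\ge4C_0$. Then $\theta\le\delta$, and $p_0\le1$ gives $A,1/\delta\le n$. Also $k\le s/\alpha\le B$ and $A^q\le B^2$. In Appendices A–G, "polynomial" means $B^{O(1)}$.

We use Bernstein's inequality [17]. Let $Z_a$ be independent centered $d_1\times d_2$ matrices of norm at most $R$, and let $v$ bound both $\|\sum\mathbb EZ_aZ_a^T\|$ and $\|\sum\mathbb EZ_a^TZ_a\|$. Then
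$$\Pr\Big(\Big\|\sum Z_a\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

*1) Sampling.* Each expectation that we estimate is the mean of a quantity of polynomial dimension and second moment. By Chebyshev's inequality, polynomially many draws give it within $B^{-c}$ with probability $1-B^{-c}$, for any fixed $c$. The number of such estimates is polynomial and does not depend on $c$.

Since $N\ge B^C$, no column is drawn twice, except with probability $\eta/10$. Coupling with an experiment that resamples repeated columns, we may treat the draws as independent.

To obtain $m=O(\log B)$ independent sets $\omega$, thin the observed set to rate $1-(1-\rho)^m\le p_0$. Then assign each remaining row to a nonempty collection of the sets, using the corresponding conditional law.

By A1, $\|x\|_\infty^2\le A/n$. Given $x$, a probe therefore has mean $x$ and covariance of norm at most $A\delta^3\le\delta^2/8$. By Chebyshev's and Hoeffding's inequalities, a query in a unit direction errs by more than $\delta$ with probability at most $B^{-c'}$. We choose $c'$ after the number of draws. In the analysis we replace any such answer by the exact value, which changes the run with probability at most $\eta/10$. Thus all queries are accurate to $\delta$.

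*2) Geometry.* For weights $m_i\ge0$, the Gram matrix of the blocks $\sqrt{m_i}U^i$ has off-diagonal part of norm at most $\theta\sum m_i$. Hence
$$\Big\|\sum_im_iP_i\Big\|\le\max_im_i+\theta\sum_im_i.\tag{6}$$
A2 also gives $\|x\|\le2$, $\|\Sigma_I-P_I\|\le s\theta$, and $\|(U^i)^Tx-\beta_i\|\le s\theta$.

Given the index of a draw, A3 shows that $\langle v,\beta\rangle$ has the law of $\|v\|b$, and that $\Pr(|b|>1/(2K))\ge1/2$. So $\mathbb E\beta\beta^T=\sigma^2\mathrm{Id}$, where $\sigma^2\in[1/(8K^2),1]$ depends on the index. It follows that
$$\Gamma^i:=\mathbb E[xx^T\mid i\in I]=a_iP_i+\sum_{i'\ne i}a_{ii'}P_{i'},$$
where $a_i=\mathbb E[\sigma^2\mid i\in I]$ and $\sum_{i'}a_{ii'}\le s$. By A4, $0\le a_{ii'}\le a_i-\gamma/(8K^2)$. Thus (6) gives
$$\Gamma^i\succeq a_iP_i,\qquad\|P_i^\perp\Gamma^iP_i^\perp\|\le a_i-\frac{\gamma}{10K^2}.\tag{7}$$

Finally, if $V$ has $r$ orthonormal columns and $\|P_i^\perp V\|_{\rm row}\le1/2$, then
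$$d(V,S^i)\lesssim\|P_i^\perp V\|_{\rm row}.\tag{8}$$
Indeed, $V=U^i(U^i)^TV+P_i^\perp V$, and $(U^i)^TV$ is within $\|P_i^\perp V\|^2$ of an orthogonal matrix.

### B. Skeleton-Proof of Theorem 1

Lemmas 2–5 hold with failure probability $B^{-c}$ for any prescribed constant $c$. In Lemmas 2–4 we assume that $\mathcal F\ne[k]$ and that $d(V^i,S^i)\le\sqrt\delta$ for $i\in\mathcal F$.

*1) Selection of a seed.* The first lemma estimates a moment tensor without writing down its entries.

**Lemma 1.** *Let $v\in\mathbb R^D$ be random with $\|v\|\le1$. Suppose that each sample supplies $w_1,\dots,w_{2q}$ which, conditionally on a variable determining $v$, are independent with mean $v$ and $\mathbb Ew_lw_l^T\preceq\mathrm{Id}$. Using $\mathrm{poly}(D,q,1/\zeta,1/\eta')$ samples and operations, one can find $\hat H$ with $\|\hat H-\mathbb Ev^{\otimes q}\|\le\zeta$ with probability $1-\eta'$. At the same cost, one can contract $\hat H$ with vectors, or sample an index tuple with probability proportional to the squared entry of $\hat H$.*

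**Lemma 2.** *Subroutine 1 returns a unit vector with $F(y)\ge B^{-13}$.*

*2) Estimation of a new subspace.*

**Lemma 3.** *From such a seed, Subroutine 2 stops after polynomially many steps. Its output satisfies $\|P_i^\perp y\|\le\delta^{1/21}$ for some $i\notin\mathcal F$.*

**Lemma 4.** *From such a vector, Subroutine 3 returns $V$ with $d(V,S^i)\le\sqrt\delta$.*

*3) Refinement and recovery.*

**Lemma 5.** *The batch of Subroutine 4 has the following property simultaneously for all $0<\epsilon\le\sqrt\delta$ and all orthonormal bases with $\max_id(V^i,S^i)\le\epsilon$. One round with parameter $\epsilon$ gives $\max_id(V^i,S^i)\le\epsilon/2$. Moreover, any fixed column satisfies $\|\hat x-x\|\lesssim\epsilon$ simultaneously for all such inputs.*

Apply Lemmas 2–4 a total of $k$ times, starting from $\mathcal F=\emptyset$. Each application adds a new subspace at accuracy $\sqrt\delta$, so errors do not accumulate. Lemma 5 then gives error $2^{-t}\sqrt\delta$ at every round $t$. A union bound proves Theorem 1. □

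### C. Proof of Lemma 1

Put $H=\mathbb Ev^{\otimes q}$ and $\kappa=\zeta^2/(12q)$, assuming $\zeta\le1$. Starting from $\mathcal V_0=\mathbb R$, we build spaces $\mathcal V_t\subseteq\mathcal V_{t-1}\otimes\mathbb R^D$ of dimension at most $1/\kappa$, with projectors $\Pi_t$.

Let $\Pi=\Pi_{t-1}\otimes\mathrm{Id}$ and $M=\mathbb E(\Pi v^{\otimes t})(\Pi v^{\otimes t})^T$. The trace of $M$ is at most one. The matrix
$$\Pi(w_1\otimes\dots\otimes w_t)\,\big[\Pi(w_{q+1}\otimes\dots\otimes w_{q+t})\big]^T$$
has mean $M$ and expected squared Frobenius norm at most $(D/\kappa)^2$. Averaging and symmetrizing estimates $M$ within $\kappa$.

Let $\mathcal V_t$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\kappa$. Weyl's inequality gives $\dim\mathcal V_t\le1/\kappa$. The projector $Q_t=\Pi-\Pi_t$ satisfies $\|Q_tMQ_t\|\le3\kappa$. Applying Cauchy–Schwarz to each column of the matrix below gives
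$$\|(Q_t\otimes\mathrm{Id})H\|^2=\big\|\mathbb E(Q_tv^{\otimes t})(v^{\otimes(q-t)})^T\big\|_F^2\le3\kappa.$$
The projectors $Q_t\otimes\mathrm{Id}$ are mutually orthogonal and sum to $\mathrm{Id}-\Pi_q$. Hence $\|H-\Pi_qH\|\le\zeta/2$. An average $\hat H$ of the tensors $\Pi_q(w_1\otimes\dots\otimes w_q)$ estimates $\Pi_qH$ within $\zeta/2$.

Store an orthonormal basis of each $\mathcal V_t$ by its coordinates in $\mathcal V_{t-1}\otimes\mathbb R^D$. Every entry of $\hat H$ is then a product of $q$ small matrices, one selected by each index. Projections, contractions, and sums of squared entries with a given prefix are computed one mode at a time. The last of these allows sampling index by index. □

### D. Proof of Lemma 2

*1) Residuals.* Rotate each $V^i$ so that $\|V^i-U^i\|_{\rm row}\le\sqrt\delta$. Then
$$\|c_i-\beta_i\|\le2\sqrt\delta+s\theta+\sqrt r\delta\le3\sqrt\delta.$$
Only indices in $I$ contribute to $\bar x$, and each omitted block in $\mathcal F$ has norm at most $6\sqrt\delta$. Thus
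$$\|z-x^\circ\|\lesssim\sqrt\delta,\qquad\|z\|\le2,\qquad\|z\|_\infty\lesssim n^{-1/2}.\tag{9}$$
Lemma 1 applies to $z/3$. Since $3^q\le B^2$, it gives $H$ to any inverse-polynomial accuracy.

*2) The contrast.* The function $\ell(u)=\log(1+e^u)$ satisfies
$$\ell''\ge0,\qquad |\ell''|,|\ell'''|\le\ell'\le\ell\le2(1+|u|)\ell'.$$
Consequently, on $[0,9]$,
$$\phi\lesssim1,\qquad\phi'\ge0,\qquad\phi''\gtrsim\phi,\qquad|\phi^{(l)}|\lesssim\phi\quad(l\le3).\tag{10}$$
Also $\phi(t)\le B^{-20}$ for $t\le\tau^2/2$, and $\phi(t)\ge1$ for $t\ge2\tau^2$.

By (10), $\phi$ changes by at most a factor of two over an interval of length $\lesssim\delta^{1/4}$. Together with (9), this shows that $F$, $\nabla F$, and $\nabla^2F$ are estimated with error at most
$$A^c\sqrt\delta\,F(y)+B^{-15}.\tag{11}$$

*3) One trial.* Fix $i\notin\mathcal F$. With probability at least $\alpha/2$, the trial column has $\|\beta_i\|\ge1/(2K)$. Its residual $z_0$ then satisfies $\|P_iz_0\|\ge1/(3K)$. Condition on such a column and its residual.

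Let $z$ be an independent residual, and let $\|\cdot\|_q$ be the $L_q$ norm over $z$. Put $t=\langle z_0,z\rangle$. By A3 and (9), $|t|\ge1/(7K^2)$ with probability at least $\alpha/2$. Hence $T:=\|t\|_q\ge A^{-3}$.

For the probes $w_l$ of $z_0$, put $\xi_l=\langle w_l-z_0,z\rangle$. Given $z$, this is a sum of independent centered terms of size $\lesssim\delta^3$ and total variance $\lesssim\delta^3$. Bernstein's inequality gives $(\mathbb E|\xi_l|^q)^{1/q}\lesssim\delta^{3/2}$. By Markov's inequality, with probability at least $3/4$ over the probes, all $l$ satisfy $\|\xi_l\|_q\le\delta\le T/(4q)$.

Let $f=\prod_{l<q}(t+\xi_l)$. Hölder's inequality gives
$$\|f-t^{q-1}\|_{q/(q-1)}\le(T+\delta)^{q-1}-T^{q-1}\le T^{q-1}/3.$$
The contraction of $H$ with the probes is $h_0=\mathbb E[fz]$. With $y_0=h_0/\|h_0\|$,
$$2\|h_0\|\ge\mathbb E[ft]\ge\tfrac23T^q,\qquad\|h_0\|=\mathbb E[f\langle y_0,z\rangle]\le\tfrac43T^{q-1}\|\langle y_0,z\rangle\|_q.$$
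Therefore $\|\langle y_0,z\rangle\|_q\ge T/4$ and $\|h_0\|\ge B^{-6}/3$.

The contraction of $\hat H-H$ with the probes has expected squared norm at most $9^q\|\hat H-H\|^2$. So, with probability at least $3/4$, the computed vector satisfies $\|y-y_0\|\le\delta$. When both events hold, (9) gives $\|\langle y,x^\circ\rangle\|_q\ge4\tau$. Since $|\langle y,x^\circ\rangle|\le2$,
$$F(y)\ge\Pr(|\langle y,x^\circ\rangle|\ge2\tau)\ge\frac{(4\tau)^q-(2\tau)^q}{2^q}\ge\tau^q\ge B^{-12}.$$
Each trial succeeds with probability at least $\alpha/4$, so one of the $B^3$ trials succeeds with the required probability. By (11), the selected trial has $F\ge B^{-13}$. □

### E. Proof of Lemma 3

*1) Termination.* By (10), the second and third derivatives of $F$ along a step are $\lesssim F(y)$ in absolute value. By (11) and Taylor's theorem, the relative gain in the two kinds of step is at least
$$\tfrac12\delta^{9/20}-A^c\delta^{1/2}\qquad\text{and}\qquad\tfrac14\delta^{7/10}-A^c\delta^{3/4},$$
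respectively. Both exceed $\delta$. Since $B^{-13}\le F\lesssim1$, there are $O(\delta^{-1}\log B)$ steps. At the end, every $v\perp y$ with $\|v\|\le1$ satisfies
$$|\langle\nabla F,v\rangle|\lesssim\delta^{1/5}F,\qquad v^T\nabla^2Fv-\|v\|^2\langle\nabla F,y\rangle\lesssim\delta^{1/5}F.\tag{12}$$

*2) A test direction.* Put $J=I\setminus\mathcal F$ and $W=y^T\Sigma_Jy\le2$. By A3, $F=\mathbb E\phi(b^2W)$. Below, $\phi$ and its derivatives are evaluated at $b^2W$. Define
$$M=\frac{\mathbb E[\phi'b^2\Sigma_J]}F=\sum_{i\notin\mathcal F}m_iP_i,\qquad\Lambda=y^TMy.$$
Here $m_i\ge0$ and $\sum m_i\lesssim1$. Conditions (12) become
$$\|(M-\Lambda)y\|\lesssim\delta^{1/5},\qquad v^T(M-\Lambda)v+\frac2F\mathbb E\big[\phi''b^4(v^T\Sigma_Jy)^2\big]\lesssim\delta^{1/5}.\tag{13}$$

Let $\mathcal G$ be the event $b^2W>\tau^2/2$. Then $\mathbb E[\phi1_{\mathcal G}]\ge F-B^{-20}\ge F/2$. On $\mathcal G$, both $b^2\gtrsim1$ and $W\gtrsim1$. Choose $i\notin\mathcal F$ maximizing $u=\|P_iy\|^2$. Since $W\le su$ and $\mathcal G$ has positive probability, $u\gtrsim1$.

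A2 gives $\|MP_i-m_iP_i\|\lesssim\theta$. Projecting the first bound of (13) onto $S^i$ therefore gives $|m_i-\Lambda|\sqrt u\lesssim\delta^{1/5}$. Hence $\|(M-\Lambda)P_iy\|\lesssim\delta^{1/5}$.

Take $v=P_iy-uy$. It is orthogonal to $y$, has norm at most one, and satisfies
$$\|(M-\Lambda)v\|\lesssim\delta^{1/5},\qquad|v^T\Sigma_Jy-u(1_{i\in J}-W)|\le s\theta.$$
The second bound of (13) and the inequality $\phi''\gtrsim\phi$ now give
$$\mathbb E\big[\phi1_{\mathcal G}(1_{i\in J}-W)^2\big]\lesssim\delta^{1/5}F.\tag{14}$$

*3) Removing the weights.* Since $W\gtrsim1$ on $\mathcal G$, (14) implies $\mathbb E[\phi1_{\mathcal G}1_{i\notin J}]\le F/4$. Consequently
$$F/4\le\mathbb E[\phi1_{\mathcal G}1_{i\in J}]\lesssim\pi_i.\tag{15}$$
By (14) and the first inequality of (15), some support has $W\ge1/2$. Thus $u\ge1/(2s)$.

For every column whose support contains $i$, we then have $b^2W\ge1/(8sK^2)\ge2\tau^2$ with probability at least $1/2$. On that event, $\phi1_{\mathcal G}\ge1$. Since $W$ depends only on the support, (14) and (15) yield
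$$\mathbb E[(1-W)^2\mid i\in I]\lesssim\delta^{1/5}.\tag{16}$$

*4) Using A4.* Write $\mathbb E[\Sigma_J\mid i\in I]=P_i+M'$. By A4 and (6), $\|M'\|\le1-\gamma+s\theta$. By A2, $\|M'P_i\|\le s\theta$. Splitting $y=P_iy+P_i^\perp y$ gives
$$\mathbb E[W\mid i\in I]\le u+(1-\gamma)(1-u)+4s\theta.$$
Comparison with (16) shows that $1-u\lesssim\delta^{1/10}$. Thus $\|P_i^\perp y\|\lesssim\delta^{1/20}$, which proves the claim. □

### F. Proof of Lemma 4

Consider a pass that starts with $\|P_i^\perp V\|\le\epsilon$, where $\sqrt\delta\le\epsilon\le\delta^{1/22}$.

If $i\notin I$, the queried norm is at most $s\theta+2\epsilon+\sqrt r\delta\le3\epsilon$, so the draw is dropped. If $i\in I$ and the draw is dropped, then $\|V^TU^i\beta_i\|\lesssim\epsilon$. Each column $v$ of $V$ has $\|(U^i)^Tv\|\ge1/2$, so by A3 this event has conditional probability $\lesssim\epsilon$. When $V$ has $r$ columns, it also forces $\|P_ix\|\lesssim\epsilon$.

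Let $M$ be the estimated matrix divided by $\pi_i$, which does not change its eigenvectors. With enough draws,
$$\big\|M-\Gamma^i+\mathbb E[xx^T1_{\rm dropped}\mid i\in I]\big\|\le\delta/\sqrt n.$$
Thus $\|M-\Gamma^i\|\lesssim\epsilon$. By A1 and A2, $\|P_i^\perp x\|_\infty\lesssim n^{-1/2}$ and $\|P_i^\perp\Gamma^iP_i\|_{\rm row}\lesssim\theta$. It follows that $\|P_i^\perp M\|_{\rm row}\lesssim1$ and
$$\epsilon':=\|P_i^\perp MP_i\|_{\rm row}\lesssim\begin{cases}\epsilon&\text{in the first pass},\\ \epsilon^2&\text{in later passes}.\end{cases}$$

Let $V'$ hold the top $r$ eigenvectors, so that $MV'=V'D$ with $D$ diagonal. By (7), the least diagonal entry of $D$ exceeds $\|P_i^\perp MP_i^\perp\|$ by an amount $\gtrsim1$. We have
$$P_i^\perp V'D=P_i^\perp MP_iV'+P_i^\perp MP_i^\perp V'.$$
Taking spectral norms gives $\|P_i^\perp V'\|\lesssim\epsilon'$. Taking row norms then gives $\|P_i^\perp V'\|_{\rm row}\lesssim\epsilon'$, and (8) gives $d(V',S^i)\lesssim\epsilon'$.

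The first pass therefore ends with error at most $\delta^{1/22}$. Each later pass reduces the error from $\epsilon$ to at most $\epsilon^{3/2}$. Six such passes suffice because $(3/2)^6>11$. □

### G. Proof of Lemma 5

Call $\omega$ *good* if $|\omega|\le2\rho n$ and
$$\big\|\rho^{-1}(U^i_\omega)^TU^{i'}_\omega-1_{i=i'}\mathrm{Id}\big\|\le\frac1{20s}\quad\text{for all }i,i'.$$
The centered summands have norm and total variance at most $\mu r\delta^3$. By Bernstein's inequality, we may assume that all the sets in the batch, and the set of the fixed column, are good. This event does not involve the estimated bases.

The round commutes with rotations of the bases. We may therefore assume that $E^i=U^i-V^i$ has $\|E^i\|_{\rm row}\le\epsilon$ for all $i$.

*1) The fit.* Goodness gives $\|(\Phi^i)^T\Phi^{i'}-1_{i=i'}\mathrm{Id}\|\le1/(10s)$. It also gives $\rho^{-1/2}x_\omega=\Phi_I\beta+\xi$ with $\|\xi\|\le s\epsilon$.

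Suppose that $\hat I\subseteq I$ so far, and let $\Delta=\max_i\|\beta_i-\hat\beta_i\|$. Every correlation $\|(\Phi^i)^Th\|$ is within $\Delta/10+2s\epsilon$ of $\|\beta_i-\hat\beta_i\|$. If the fit continues, then $\Delta>7s\epsilon$, and so
$$0.9\Delta-2s\epsilon>0.1\Delta+2s\epsilon.$$
The next index thus lies in $I$. It is new, because selected blocks have zero correlation. When the fit stops,
$$\hat I\subseteq I,\qquad\max_i\|\beta_i-\hat\beta_i\|\le14s\epsilon,\qquad\|x-\hat x\|_\infty\lesssim\epsilon/\sqrt n.\tag{17}$$
This proves the claim about a fixed column.

Call a column *weak* if $\|\beta_i\|\le14s\sqrt\delta$ for some $i\in I$. Given its index, this has probability $\lesssim\sqrt\delta$. For every other column, $\hat I=I$ and
$$x-\hat x=E_I\beta-V_I(V_{I,\omega})^\dagger(E_I\beta)_\omega.\tag{18}$$

*2) Linearization.* Fix $i$. We have $G^i-L^iE^i=\operatorname{avg}Y$, where
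$$Y=QR_{\omega'}(x-\hat x)\hat\beta_i^T-r^{-1}\|\hat\beta_i\|^2QE^i.$$
Compare $Y$ with
$$Y^0=P_I^\perp R_{\omega'}\big(E_I\beta-U_I(U_{I,\omega})^\dagger(E_I\beta)_\omega\big)\beta_i^T-r^{-1}\|\beta_i\|^2P_I^\perp E^i,$$
which we set to zero if $\omega$ is not good. Both matrices vanish unless $i\in I$.

The matrix $Y^0$ is a linear function of $(E^1,\dots,E^k)$, with polynomially bounded coefficients that do not involve the $V^i$. Its mean is zero. Indeed, averaging over $\omega'$ turns its first term into $P_I^\perp E_I\beta\beta_i^T$. Averaging over $\beta$ then turns each of the two terms into $\sigma^2P_I^\perp E^i$. Concentration of the polynomially many coefficients gives
$$\|\operatorname{avg}Y^0\|_{\rm row}\le\pi_i\delta\epsilon$$
for all admissible $E$ at once.

Put $\chi_a=1+1_{a\in\omega'}/\rho$. The entries of $P_I$ and $\mathrm{Id}-Q$ are $\lesssim1/n$ in absolute value, and $|\omega'|\le2\rho n$. With (17), row $a$ of each of $Y$ and $Y^0$ therefore has norm $\lesssim\epsilon\chi_a/\sqrt n$.

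For a column that is not weak, the entries of $Q-P_I^\perp$ are $\lesssim\epsilon/n$. The matrices $\rho^{-1/2}V_{I,\omega}$ and $\rho^{-1/2}U_{I,\omega}$ have singular values in $[1/2,2]$ and differ by $\lesssim\epsilon$, so their pseudoinverses differ by $\lesssim\epsilon$. By (17) and (18), row $a$ of $Y-Y^0$ then has norm $\lesssim\epsilon^2\chi_a/\sqrt n$.

For a large enough batch, all $i$ and $a$ satisfy
$$\operatorname{avg}[1_{i\in I}\chi_a]\le3\pi_i,\qquad\operatorname{avg}[1_{i\in I}1_{\rm weak}\chi_a]\lesssim\pi_i\sqrt\delta.$$
These events again do not involve the $V^i$. Combining the bounds,
$$\|G^i-L^iE^i\|_{\rm row}\lesssim\pi_i\sqrt\delta\,\epsilon.\tag{19}$$

*3) The update.* The same comparison, with concentration of $\operatorname{avg}[r^{-1}\|\beta_i\|^2P_I^\perp]$, gives
$$\|L^i-\pi_i(a_i\mathrm{Id}-\Gamma^i)\|\lesssim\pi_i\sqrt\delta.$$
By construction, $L^iV^i=0$ and $(V^i)^TG^i=0$. By (7), the eigenvalues of $L^i$ on the orthogonal complement of $V^i$ are $\gtrsim\pi_i$. Hence $Z=(L^i)^\dagger(G^i-L^iE^i)$ satisfies
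$$L^iZ=G^i-L^iE^i,\qquad\|Z\|\lesssim\sqrt\delta\,\epsilon.$$
Write $L^i=l\,\mathrm{Id}-L'$ with $l=\operatorname{avg}\|\hat\beta_i\|^2/r$. Then $l\ge\|L^i\|\gtrsim\pi_i$ and $\|L'\|_{\rm row}\lesssim\pi_i$. The identity $lZ=L^iZ+L'Z$ and (19) give $\|Z\|_{\rm row}\lesssim\sqrt\delta\,\epsilon$.

Before orthonormalization, the new basis is
$$\tilde V=V^i+\big(\mathrm{Id}-V^i(V^i)^T\big)E^i+Z=U^i-V^i(V^i)^TE^i+Z.$$
Since $P_i^\perp V^i=-P_i^\perp E^i$, we get $\|P_i^\perp\tilde V\|_{\rm row}\lesssim\epsilon^2+\sqrt\delta\,\epsilon$. The least singular value of $\tilde V$ is at least $1/2$, so orthonormalization at most doubles this bound. By (8), the new error is $\lesssim\sqrt\delta\,\epsilon$, and hence at most $\epsilon/2$. □

### H. Proof of Theorem 2

The method makes $B^{O(r)}$ draws, which we treat as independent as in Appendix A. Put $\nu=2\mu rs$.

For $|I|\le s$, the Gram matrix of $U_I$ has least eigenvalue at least $1-(s-1)\theta>1/2$. By A1, every $v\in S^I$ then has $\|v\|_\infty^2\le\nu\|v\|^2/n$. Hence
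$$\text{every nonzero }v\in S^I\text{ has at least }n/\nu\text{ nonzero entries.}\tag{20}$$

Run Steps 1–4 for every set $T$ of $r$ rows. Call a support *regular* if it is a singleton $\{i\}$ with $U^i_T$ invertible. Every singleton is regular for some $T$.

*1) Labels.* For each row $a$, collect $B^2$ draws observed on $T\cup\{a\}$. A draw has this property with probability at least $n^{-r-1}$. For each $r$ of them with independent restrictions to $T$, solve $x_a=\ell^Tx_T$ and call $\ell\in\mathbb R^r$ a *label* of row $a$.

By Chernoff's bound, with probability at least $1-\eta/10$, every collection contains $r$ pure columns of every subspace. Their coefficient vectors are almost surely linearly independent. So, for each regular $\{i\}$, row $a$ of $U^i(U^i_T)^{-1}$ is among the labels of row $a$.

*2) Lifting.* Fix an order on the distinct labels of each row. For a fresh draw $x$, let
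$$v=n^{-1/2}\sum_a\mathbf e_{a,\ell(a)},$$
where $\ell(a)$ is the first label with $x_a=\ell^Tx_T$, and rows without such a label are omitted. Each equation holds either on all of $S^I$ or with probability zero. Thus $v=v_I$ almost surely depends only on the support.

For regular $\{i\}$, the vector $v_i$ has unit norm and lists the rows of $U^i(U^i_T)^{-1}$, so it determines $S^i$. We claim that
$$\|v_I\|^2\le1-1/\nu\ \ (I\text{ not regular}),\qquad\langle v_i,v_{i'}\rangle\le1-1/\nu\ \ (i\ne i'\text{ regular}).\tag{21}$$
If $I$ is not regular, some nonzero vector of $S^I$ vanishes on $T$, and hence on every labeled row. For two regular singletons, take vectors of $S^i$ and $S^{i'}$ with the same nonzero restriction to $T$. Their difference is nonzero and vanishes wherever the labels agree. In both cases, (20) gives the claim.

*3) Moments.* Put $q=1+\lceil20\nu\log B\rceil$, so that $(1-1/(2\nu))^{q-1}\le B^{-10}$.

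Take a draw observed on $T$, and retain each row of $T$ in its observed set with probability $p_0$. The resulting set has the original sampling law. By (4), it has at least $2q$ rows with probability at least $1/2$; otherwise discard the draw. We obtain $2q$ independent uniform rows by sampling their pattern of coincidences and filling it with distinct random rows of this set.

A uniform row $a$ gives $w=\sqrt n\,\mathbf e_{a,\ell(a)}$, or $w=0$ if it has no matching label. This vector has mean $v_I$ and satisfies $\mathbb Eww^T\preceq\mathrm{Id}$. Let $p_I$ be the fraction of columns with support $I$. Lemma 1 gives $\hat H$ within $B^{-4}$ of $H=\sum_Ip_Iv_I^{\otimes q}$.

*4) Extraction.* Sample an index tuple with probability proportional to the squared entry of $\hat H$, and fix its first $q-1$ indices. In the resulting vector, choose the label with the largest entry for each row. This defines a candidate $v=n^{-1/2}\sum_a\mathbf e_{a,\ell(a)}$.

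Fix a regular $\{i\}$, and consider the $n^{q-1}$ tuples supporting $v_i^{\otimes(q-1)}$. By (21), all but a fraction $kB^{-10}$ of them support the tensor power of no other regular singleton. At such a tuple, the resulting vector is $p_in^{-(q-1)/2}v_i$ plus an error.

By (21), these errors are disjoint parts of one tensor of norm at most $2B^{-4}$. The fraction of tuples with error norm above $p_in^{-q/2}/3$ is thus at most $36nB^{-8}/p_*^2\le1/4$. At least half of the tuples therefore give the candidate $v_i$. They carry squared mass at least $2p_i^2/9$, while $\|\hat H\|^2\le2$. Each sample gives $v_i$ with probability at least $p_*^2/9$, and polynomially many samples find every regular $v_i$.

Accept a candidate if
$$\big\langle\hat H,\ v^{\otimes(q-1)}\otimes\sqrt n\,\mathbf e_{a,\ell(a)}\big\rangle\ge p_*/2\quad\text{for every row }a.$$
Replacing $\hat H$ by $H$ changes each value by at most $\sqrt nB^{-4}\le p_*/4$. For $v=v_i$, all values under $H$ are at least $p_i$, so $v_i$ is accepted.

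Now let $v$ be any other candidate. By (21) and the triangle inequality for Hamming distance, at most one support $I$ has $\langle v,v_I\rangle>1-1/(2\nu)$, and that support is regular. Choose a row where $v$ differs from this $v_I$, or any row if there is no such support. The value under $H$ is then at most $B^{-10}$, so $v$ is rejected. The accepted candidates, over all $T$, give exactly $S^1,\dots,S^k$.

*5) Completion.* Let $\omega$ be the observed set of a fixed column. Put $\Phi^i=p_0^{-1/2}U^i_\omega$ and $\kappa=g/(4s)$. Apply Bernstein's inequality with $R=v=\mu r/(p_0n)$. By (4), with probability at least $1-\eta$,
$$\|(\Phi^i)^T\Phi^{i'}-(U^i)^TU^{i'}\|\le\kappa\quad\text{for all }i,i'.$$
Suppose that $\sum_i\Phi^ih_i=0$ with $h\ne0$. Multiplying by $(\Phi^i)^T$ gives
$$(1+\theta)\|h_i\|\le(\theta+\kappa)\sum_{i'}\|h_{i'}\|.$$
Since $2s(\theta+\kappa)<1+\theta$, it follows that $\sum_{i\in I}\|h_i\|<\sum_{i\notin I}\|h_i\|$ whenever $|I|\le s$. Hence $\sum_i\|\beta_i+h_i\|>\sum_i\|\beta_i\|$, and $\beta$ is the unique solution of (5). □
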